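# When to Stop the Subspace Iteration in the Randomized Tensor SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized t-SVD of Zhang, Saibaba, Kilmer and Aeron runs a different number of subspace iterations on each Fourier slice. That number is chosen from the singular value gap of the slice, which the user does not know. We ask whether the gap between the singular values *computed so far* can be used instead. The computed gap can be far too optimistic, yet we prove that the substitution is safe for every input. The expected error obeys a bound of the same form as when the gap is known, and the constant is asymptotically optimal as the oversampling grows. For slices without a gap, a sharp inequality shows that slow progress also certifies near-optimality. The resulting algorithm needs no spectral information, and its tail bound does not depend on the number of slices. The two stopping guarantees appear to be new for matrices as well.

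## 1 Introduction

Large datasets are routinely compressed by low-rank approximation. When the truncated SVD is too expensive, a standard substitute is randomized subspace iteration [2]. It projects a matrix $A$ onto the range of $(AA^H)^qAW$, where $W$ is Gaussian with $k+p$ columns, $k$ is the target rank and $p$ is the oversampling. Each iteration costs two passes over the data, so the choice of $q$ governs the running time.

For third order tensors this choice must be made many times. The t-SVD of Kilmer and Martin [3] consists of one matrix SVD for each frontal slice in the Fourier domain, and these slices can have very different spectra. Zhang, Saibaba, Kilmer and Aeron [1] therefore give their randomized t-SVD an iteration vector $(q_1,\dots,q_{n_3})$. Their bound on the expected squared error of a slice is $1+\frac{k}{p-1}\tau^{4q}$ times the optimum, where $\tau=\sigma_{k+1}/\sigma_k$. Accordingly, they give each slice the smallest $q$ with

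$$\frac{k}{p-1}\,\tau^{4q}\le\epsilon. \tag{1}$$

Rule (1) uses the singular values that the algorithm is meant to find. In this paper we ask what happens if one evaluates it with the current approximate singular values and stops the first time it holds.

There are three difficulties. First, the iteration underestimates $\sigma_{k+1}$, and the computed ratio can be of order $\tau^{2q+2}$ rather than $\tau$. Second, the stopping time depends on $W$, so bounds for a fixed $q$ do not apply. Third, the algorithm of [1] applies one real matrix $W$ to complex slices, so the blocks of $W$ in the singular basis need not be independent.

Earlier work leaves the question open.

- The a priori bounds of [1, 4, 5] need spectral information. The gap-free iteration counts of [6, 7] can be used without it, but then do not shrink on easy inputs.
- The estimators of [2, 8] measure the error of an approximation, but not its distance from the optimal error.
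- The bounds of Dong, Martinsson and Nakatsukasa [9] involve the true singular values, and the substitution of computed ones is examined experimentally. Feng et al. [10] stop when successive computed singular values agree, treating the difference as an error estimate.
- The closest rigorous precedent we know is due to van Dorsselaer, Hochstenbach and van der Vorst [11]. They use the randomness of a single Lanczos starting vector to obtain computable bounds on extreme eigenvalues.

**Contributions.** We prove that the computed gap may replace the true gap, with a constant that is independent of the matrix and asymptotic to $k/p$ (Theorem 1). We bound the excess error by the square root of the progress made in the next multiplication (Theorem 2). These results give a randomized t-SVD that chooses its own iteration vector, with bounds on its error and cost (Theorems 3–5). All error bounds concern the truncated output, of tubal rank at most $k$.

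Section 2 gives notation and the matrix results, and Section 3 the tensor algorithm. Section 4 contains examples showing sharpness, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

Throughout, $\ell=k+p$ and $W\in\mathbb R^{n_2\times\ell}$ has independent standard normal entries. We fix an index $r$ with $k\le r\le \ell-5$ and put $m=\ell-r$. The case $r=k$, $m=p$ is that of [1]. A larger $r$ uses a wider gap, as in [4]. Define

$$c_m=\min_{3<h<m-1}\frac{h+2+\pi\sqrt{(h+2)/2}}{(h-3)(m-1-h)},\qquad b=c_mk. \tag{2}$$

Taking $h=m^{2/3}$ gives $c_m=(1+O(m^{-1/3}))/m$. Sample values are $c_{10}<1.56$ and $c_{20}<0.31$. When $m\ge8$ we also put $\nu=\lfloor m/8\rfloor$ and $b'=55k/m$, and write $\|Z\|_{L^\nu}=(\mathbb E|Z|^\nu)^{1/\nu}$.

### 2.1 The r-SVD with subspace iteration

Let $A\in\mathbb C^{n_1\times n_2}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and singular vectors $u_j,v_j$. Let $A_j$ be its best rank-$j$ approximation, and set

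$$T=\sum_{j>k}\sigma_j^2,\qquad \tau=\sigma_{r+1}/\sigma_k .$$

If $\operatorname{rank}A\le\ell$, then $AW$ almost surely has the same range as $A$, and the method is exact at $q=0$. We therefore assume $\operatorname{rank}A>\ell$. Then $Y_q=(AA^H)^qAW$ has rank $\ell$ almost surely.

Let $P_q$ and $\tilde P_q$ be the orthogonal projectors onto the ranges of $Y_q$ and $A^HY_q$. The *computed singular values* $s_1\ge\dots\ge s_\ell$ are those of $P_qA$, and they satisfy $s_j\le\sigma_j$. The output after $q$ iterations is the rank-$k$ truncation of $P_qA$. Three quantities are available during the iteration:

$$\tilde\tau_q=\frac{s_{r+1}}{s_k},\qquad E_q=\|A\|_F^2-\sum_{j\le k}s_j^2,\qquad d_q=\|A\tilde P_q\|_F^2-\|P_qA\|_F^2 .$$

They are the computed gap, the squared error of the output, and the progress made by the next multiplication. Since $P_qA\tilde P_q=P_qA$, we also have $d_q=\|(I-P_q)A\tilde P_q\|_F^2$. The unknown quantity to be controlled is the *excess*

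$$\Delta_q=E_q-T=\sum_{j\le k}(\sigma_j^2-s_j^2)\ge0 .$$

**Theorem 1 (Computed gap).** *Let $0<\alpha\le 1/e$. Let $\Delta^{\rm gap}$ be the supremum of $\Delta_q$ over all $q\ge1$ with $\tilde\tau_q^{\,4q}\le\alpha$, and zero if there is no such $q$. Then*

$$\mathbb E\,\Delta^{\rm gap}\le c_mk\,\alpha\,T .$$

*If $m\ge8$, then also $\|\Delta^{\rm gap}\|_{L^\nu}\le b'\alpha T$.*

*Proof.* See Appendix A.

No assumption is made on the true gap. Because of the supremum, the bound covers any way of choosing among the iterations that pass the test. For $r=k$, Section 4 shows that $c_pk$ cannot be replaced by anything smaller than $k/(p-1)$, the constant in (1). That constant is also known to be sharp for the method without iteration [15].

The test of Theorem 1 may never be passed if $\tau=1$. For such matrices we use the progress $d_q$. Let $V_r=[v_1,\dots,v_r]$ and

$$X=\min\Big\{\|(A-A_r)WC\|_F^2:\ C\in\mathbb C^{\ell\times k},\ V_r^HWC=\begin{bmatrix}I_k\\0\end{bmatrix}\Big\}. \tag{3}$$

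**Theorem 2 (Stagnation).** *Almost surely, for all $q\ge0$,*

$$\Delta_q\le\tau^{4q}X\qquad\text{and}\qquad \Delta_q^2\le d_q\,\tau^{4q}X\le d_qX .$$

*Moreover $\mathbb EX\le bT$, and $\|X\|_{L^\nu}\le b'T$ if $m\ge8$.*

*Proof.* See Appendix A.

The first inequality is essentially the structural bound of [1, 4]. The second replaces one factor of that bound by a computable one. It is related to the mixed Rayleigh–Ritz bounds of Zhu and Knyazev [12] and Massey, Stojanoff and Zárate [13], which multiply a residual by the tangents of principal angles. Here the singular values enter as weights. As a result, a single random variable, whose mean is comparable to $T$, controls all iterations at once.

### 2.2 Tensors and the t-SVD

For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, let $\hat{\mathcal A}^{(i)}$ be the $i$th frontal slice of its discrete Fourier transform along the third mode. The t-product multiplies corresponding Fourier slices, and

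$$\|\mathcal A\|_F^2=\frac1{n_3}\sum_{i=1}^{n_3}\|\hat{\mathcal A}^{(i)}\|_F^2. \tag{4}$$

The truncated t-SVD $\mathcal A_k$ truncates each Fourier slice to rank $k$. It is a best approximation of tubal rank at most $k$ [3]. The Gaussian random tensor of [1] has first frontal slice $W$ and all other frontal slices zero, so each of its Fourier slices equals $W$.

## 3 Randomized Tensor SVD with Adaptive Iteration Counts

Algorithm 1 is the Fourier domain algorithm of [1], with the iteration vector replaced by two tests.

**Algorithm 1.** *Input:* $\mathcal A$, integers $k,p,r$, and thresholds $0<\alpha\le1/e$, $\beta>0$.

1. Draw one matrix $W$ and compute the Fourier slices of $\mathcal A$.
2. For each slice $A=\hat{\mathcal A}^{(i)}$, set $Q=\operatorname{orth}(AW)$. For $q=0,1,\dots$:
   - Factor $A^HQ=\tilde QR$. The $s_j$ are the singular values of $R$.
   - If $q\ge1$ and $\tilde\tau_q^{\,4q}\le\alpha$, stop.
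   - Form $Y=A\tilde Q$ and $d_q=\|Y-QQ^HY\|_F^2$. If $d_q\le\beta E_q$, stop.
   - Set $Q=\operatorname{orth}(Y)$.
3. Let $q_i$ be the index at which slice $i$ stops, and truncate its $QQ^HA$ to rank $k$.
4. Return the inverse transform $\mathcal A_{\rm out}$, in factored form.

Only one slice of each conjugate pair is processed. The other is obtained by conjugation, so the output is real. The tests require an $\ell\times\ell$ SVD per iteration, and the norm and at most one extra multiplication per slice.

**Theorem 3 (Expected error).** *For every tensor $\mathcal A$, Algorithm 1 terminates almost surely, and*

$$\mathbb E\|\mathcal A-\mathcal A_{\rm out}\|_F^2\le\big(1+b\alpha+b\beta+\sqrt{b\beta}\big)\,\|\mathcal A-\mathcal A_k\|_F^2 .$$

*In particular, for $0<\epsilon\le1$ the factor is at most $1+\epsilon$ if*

$$\alpha=\min\Big\{\frac1e,\frac{\epsilon}{2b}\Big\},\qquad\beta=\frac{\epsilon^2}{9b}. \tag{5}$$

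*Proof.* See Appendix B.

The next result controls deviations from this average. The slices share $W$ and stop at dependent times, but no union bound over them is needed.

**Theorem 4 (Tail bound).** *Let $m\ge8$ and $0<\delta<1$. With probability at least $1-\delta$,*

$$\|\mathcal A-\mathcal A_{\rm out}\|_F^2\le\Big(1+\delta^{-1/\nu}\big(b'\alpha+b'\beta+\sqrt{b'\beta}\big)\Big)\|\mathcal A-\mathcal A_k\|_F^2 .$$

*Proof.* See Appendix B.

It remains to compare the cost with that of rule (1).

**Theorem 5 (Iteration count).** *Let $\tau$, $T$ and $\sigma_k$ refer to slice $i$, assumed to have rank greater than $\ell$. Then $\mathbb E\,q_i\le(1+b)/\beta$. For every $q\ge1$ with $\tau^{4q}\le\alpha/e$,*

$$\mathbb P(q_i>q)\le 2bq\,\tau^{4q}\min\Big\{\frac{T}{\sigma_k^2},\frac{2p}{\beta}\Big\}.$$

*Proof.* See Appendix B.

Suppose $\tau<1$, use the thresholds (5) with $\epsilon\le 2b/e$, and let $q_\circ$ be the smallest $q$ with $2eb\,\tau^{4q}\le\epsilon$. For $r=k$ this is rule (1), with $\epsilon$ divided by a factor bounded by an absolute constant.

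The first term in the minimum gives $\mathbb P(q_i>q_\circ)\le\epsilon q_\circ T/(e\sigma_k^2)$. For a fixed slice this tends to zero with $\epsilon$, so the algorithm attains the count $q_\circ$ without knowing $\tau$.

The second term gives $\mathbb P(q_i>q)\le36b^2pq\,\tau^{4q}/\epsilon^2$ for $q\ge q_\circ$, however long the tail of the spectrum is. Thus in the worst case $\log(1/\epsilon)$ in the iteration count is replaced by $2\log(1/\epsilon)$, plus logarithms of $k$, $p$ and $q$.

## 4 Examples

In this section $r=k$, the matrix $A$ is real and diagonal, and $G_1$ denotes the first $k$ rows of $W$.

### 4.1 The computed gap need not approximate the true gap

Fix $q$ and $0<\tau<1$. Let $H=A^TA=\operatorname{diag}(LI_k,\tau^2L,I_N)$ with $N=\lceil L^{2q+3/2}\rceil$, and let $g$ be row $k+1$ of $W$. The $s_j^2$ are the eigenvalues of the pencil $(W^TH^{2q+2}W,\,W^TH^{2q+1}W)$. As $L\to\infty$, in probability,

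$$N^{-1}W^TH^{2q+1}W\to I,\qquad L^{-2q-2}W^TH^{2q+2}W\to G_1^TG_1+\tau^{4q+4}g^Tg .$$

The limit of $\tilde\tau_q$ is therefore at most $\tau^{2q+2}\|g\|/\sigma_{\min}(G_1)$. In particular, Theorem 1 cannot be obtained by showing that $\tilde\tau_q$ is close to $\tau$.

### 4.2 Sharpness

Let $A=\operatorname{diag}(\sqrt L\,I_k,I_N)$ with $L>1$ and $N>\ell$, so that $T=N$. Let $G_2$ be the last $N$ rows of $W$, and let $x_1,\dots,x_k$ be the eigenvalues of $(G_1(G_2^TG_2)^{-1}G_1^T)^{-1}$. Then $X=\sum_ix_i$.

The compression of $A^2$ to the range of $A^tW$ has the $k$ eigenvalues $1+(L-1)/(1+L^{-t}x_i)$, and $p$ eigenvalues equal to one. Hence

$$\Delta_q=\phi(2q+1),\qquad d_q=\phi(2q+1)-\phi(2q+2),\qquad \phi(t)=\sum_{i=1}^k\frac{(L-1)x_i}{L^t+x_i}.$$

*The constant in Theorem 1.* Take $\alpha=(1+\eta)L^{-2}$ with $\eta>0$, and let $L\to\infty$. The gap test eventually holds at $q=1$, and $\Delta_1/\alpha\to X/(1+\eta)$. As $N\to\infty$, $X/N\to\operatorname{tr}(G_1G_1^T)^{-1}$, which has mean $k/(p-1)$. By Fatou's lemma, no smaller constant is possible.

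*The constant in Theorem 2.* As $L\to\infty$, both $\Delta_0$ and $d_0$ tend to $X$. The inequality $\Delta_0^2\le d_0X$ becomes an equality.

*The square in (5).* As $L\to1$ we have $d_0\to0$, while

$$\frac{\Delta_0^2}{d_0T}\to\frac{\big(\sum_i x_i/(1+x_i)\big)^2}{N\sum_i x_i/(1+x_i)^2}.$$

As $N\to\infty$, the right side tends to $k^2/\|G_1\|_F^2$, which is of order $k/\ell$. Thus an arbitrarily small relative progress $\beta$ can accompany a relative excess of order $\sqrt{\beta k/\ell}$. The threshold for stagnation must be quadratic in $\epsilon$.

## 5 Conclusion and Future Work

The iteration vector of the randomized t-SVD can be chosen during the computation. The computed gap supports the same kind of guarantee as the true gap, with asymptotically the same constant, and a stagnation test covers the slices that have no gap.

Some questions remain. The analysis assumes exact arithmetic and $p\ge5$, and $c_p$ is probably pessimistic for small $p$. Theorem 5 allows about twice the count (1) on slices with very long tails, and a better test might remove this factor. Finally, the two inequalities of Theorem 2 hold for any test matrix for which (3) is feasible, whereas the proof of Theorem 1 uses Gaussian entries. An extension to sparse test tensors would be useful.

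## Appendix A. Randomized subspace iteration

### A.1 Two probabilistic lemmas

**Lemma 1.** *Let $D\in\mathbb C^{\ell\times\ell}$ be Hermitian with $0\preceq D\preceq I$. Let $G$ be a real standard Gaussian matrix with $\ell$ columns and one or two rows. Put $\Gamma=GDG^T$, and let $z$ be a complex unit vector of matching size.*

*(a) The variable $\xi=z^H\Gamma z$ has mean $\operatorname{tr}D$ and variance at most $2\operatorname{tr}D$, and $\mathbb Ee^{\xi/4}\le2^{\operatorname{tr}D/2}$.*

*(b) If $\operatorname{tr}D\ge h>3$, then $\zeta=z^H\Gamma^{-1}z$ satisfies $\mathbb E\zeta\le1/(h-3)$. For integers $1\le\nu<(h-1)/2$, it satisfies $\|\zeta\|_{L^\nu}\le2/(h-1-2\nu)$.*

*Proof.* The variable $\xi$ is a real quadratic form in the entries of $G$, with $0\le\xi\le\|G\|_F^2$ and mean $\operatorname{tr}D$. It is therefore distributed as $\sum_j\omega_j\gamma_j^2$, with independent standard normal $\gamma_j$, weights $\omega_j\in[0,1]$, and $\sum_j\omega_j=\operatorname{tr}D$. Part (a) follows, using $1-\omega/2\ge2^{-\omega}$. Since $1+2u\omega\ge(1+2u)^\omega$ for $u\ge0$, we also have

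$$\mathbb Ee^{-u\xi}\le(1+2u)^{-\operatorname{tr}D/2}. \tag{6}$$

For (b), let $g_1,g_2$ be the rows of $G$. Then $(\Gamma^{-1})_{11}=1/(g_1D'g_1^T)$, where

$$D'=D-\frac{Dg_2^Tg_2D}{g_2Dg_2^T}.$$

If there is only one row, take $D'=D$. In both cases $D'$ is independent of $g_1$, $0\preceq D'\preceq I$, and $\operatorname{tr}D'\ge h-1$. By (6),

$$\mathbb E\big[(\Gamma^{-1})_{11}^\nu\big]\le\frac1{(\nu-1)!}\int_0^\infty u^{\nu-1}(1+2u)^{-(h-1)/2}\,du=\prod_{j=1}^\nu\frac1{h-1-2j}.$$

The same holds for the other diagonal entry. The off-diagonal entries have mean zero, by the symmetry $g_1\mapsto-g_1$. This gives the bound on $\mathbb E\zeta$. The moment bound follows from $\zeta\le\operatorname{tr}\Gamma^{-1}$. $\square$

The next lemma is the main step. Leave-one-out arguments are standard for Gaussian sketches of a fixed matrix; see, for example, [14]. Here we use two of them along a monotone sequence of matrices, which allows the index to depend on $W$.

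For a complex vector $v$, let $\Pi_v$ be the real orthogonal projector onto the span of $\operatorname{Re}v$ and $\operatorname{Im}v$. It has rank at most two and fixes $v$. The matrices $\Pi_vW$ and $(I-\Pi_v)W$ are independent.

**Lemma 2.** *Let $M_1\succeq M_2\succeq\dots\succeq0$ and $K\succeq0$, $K\ne0$, be fixed Hermitian matrices. Let $v$ be a unit eigenvector of every $M_q$, with $Kv=0$. Call $q$ admissible if $c^HW^T(M_q-K)Wc\le0$ for all $c$ in some $m$-dimensional subspace of $\mathbb C^\ell$. Define*

$$\Theta=\sup_{q\ \mathrm{admissible}}\ \min_{c\in\mathbb C^\ell}\,(v-Wc)^HM_q(v-Wc),$$

*with $\Theta=0$ if no $q$ is admissible. Then $\mathbb E\Theta\le c_m\operatorname{tr}K$. If $m\ge8$, then $\|\Theta\|_{L^\nu}\le55\operatorname{tr}K/m$.*

*Proof.* Rescale so that $\operatorname{tr}K=1$, and fix $3<h<m-1$. Put

$$M_q'=(I-\Pi_v)M_q(I-\Pi_v),\qquad K'=(I-\Pi_v)K(I-\Pi_v),$$

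$$S_q=W^TM'_qW,\qquad B=W^TK'W,\qquad D_q(x)=x(S_q+xI)^{-1}\quad(x>0).$$

The last three matrices depend only on $W'=(I-\Pi_v)W$.

*Step 1: an earlier index that depends only on $W'$.* Let $q_*$ be the first $q$ such that $c^HS_qc\le c^HBc$ on some subspace of dimension $m-1$. We claim that every admissible $q$ satisfies $q\ge q_*$.

Take the subspace given by admissibility and impose $\Pi_vWc\in\operatorname{span}(v)$. This is at most one linear condition. For the remaining vectors, $Wc=av+W'c$ with $W'c\perp v$. The assumptions on $v$ then give

$$c^HS_qc\le c^HW^TM_qWc\le c^HW^TKWc=c^HBc,$$

which proves the claim.

If $q_*=\infty$, then $\Theta=0$, and we put $\rho=0$. Otherwise put

$$\rho=\inf\{x>0:\operatorname{tr}D_{q_*}(x)\ge h\}.$$

This is finite, because the trace increases to $\ell>h$ as $x\to\infty$. Both $q_*$ and $\rho$ are functions of $W'$.

*Step 2: $\Theta$ is controlled by $\rho$.* Suppose $q_*<\infty$. In a real orthonormal basis of the range of $\Pi_v$, the equation $\Pi_vWc=v$ reads $Gc=z$. Here $z$ is a unit vector, and $G$ is standard Gaussian and independent of $W'$. Any solution satisfies $v-Wc=-W'c$. Since $M_q\preceq M_{q_*}$ for admissible $q$, we get for every $x>\rho$

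$$\Theta\le\min_{Gc=z}c^H(S_{q_*}+xI)c=x\,z^H\big(GD_{q_*}(x)G^T\big)^{-1}z .$$

Apply Lemma 1(b) conditionally on $W'$, and let $x\downarrow\rho$. This yields

$$\mathbb E\Theta\le\frac{\mathbb E\rho}{h-3},\qquad \|\Theta\|_{L^\nu}\le\frac{2\|\rho\|_{L^\nu}}{h-1-2\nu}, \tag{7}$$

where the second bound requires $h>1+2\nu$.

*Step 3: a large $\rho$ forces a large trace.* Fix a deterministic $x>0$ and write $D_q=D_q(x)$. On the event $\rho>x$ we have $q_*<\infty$ and $\operatorname{tr}D_{q_*}<h$. Also $S_{q_*}+xI\preceq B+xI$ on a subspace of dimension $m-1$.

By the Courant–Fischer theorem, $(S_{q_*}+xI)^{-1}(B+xI)$ has $m-1$ eigenvalues that are at least one. Its other eigenvalues are positive, and its trace is $\operatorname{tr}(BD_{q_*})/x+\operatorname{tr}D_{q_*}$. Therefore

$$\rho>x\quad\Longrightarrow\quad\operatorname{tr}(BD_{q_*})\ge(m-1-h)\,x. \tag{8}$$

*Step 4: that trace is unlikely to be large.* Write $K'=\sum_j\kappa_jz_jz_j^H$, with unit vectors $z_j$, $\kappa_j\ge0$ and $\sum_j\kappa_j\le1$. Then

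$$\operatorname{tr}(BD_{q})=\sum_j\kappa_j\,z_j^HWD_qW^Tz_j .$$

For each $j$, define the Schur complement $M_{q,j}$ by

$$u^HM_{q,j}u=\min_{y\in\mathbb C^{n_2}}\,(u+\Pi_{z_j}y)^HM'_q(u+\Pi_{z_j}y).$$

It satisfies $0\preceq M_{q,j}\preceq M_q'$, and the difference has rank at most two. It is nonincreasing in $q$, and $M_{q,j}\Pi_{z_j}=0$.

Consequently the sequence $D_{q,j}=x(W^TM_{q,j}W+xI)^{-1}$ is nondecreasing in $q$ and independent of $\Pi_{z_j}W$. Moreover $D_q\preceq D_{q,j}\preceq I$, and $D_{q,j}-D_q$ has rank at most two. Hence $\operatorname{tr}D_{q,j}\le\operatorname{tr}D_q+2$.

Let $\bar D_j$ be the last term of this sequence with trace at most $h+2$. Take the limit if all terms qualify, and zero if none does. Then $\bar D_j$ is independent of $\Pi_{z_j}W$, with $0\preceq\bar D_j\preceq I$ and $\operatorname{tr}\bar D_j\le h+2$. On the event $\rho>x$ we have $D_{q_*}\preceq D_{q_*,j}\preceq\bar D_j$. So (8) gives

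$$\mathbb P(\rho>x)\le\mathbb P\Big(\sum_j\kappa_j\xi_j\ge(m-1-h)x\Big),\qquad \xi_j=z_j^HW\bar D_jW^Tz_j. \tag{9}$$

Lemma 1(a) applies to each $\xi_j$, conditionally on $\bar D_j$. The $\xi_j$ depend on $x$ and on each other, but the estimates below hold for every $x$ and use no independence between them.

*Step 5: integration.* The sum $\sum_j\kappa_j(\xi_j-\operatorname{tr}\bar D_j)$ has mean zero. By Minkowski's inequality, its standard deviation is at most $\varsigma=\sqrt{2(h+2)}$. Cantelli's inequality and (9) give

$$\mathbb P\big((m-1-h)\rho>h+2+y\big)\le\frac{\varsigma^2}{\varsigma^2+y^2},\qquad y>0 .$$

Integrating, $(m-1-h)\,\mathbb E\rho\le h+2+\pi\varsigma/2$. Inserting this in (7) and minimizing over $h$ proves $\mathbb E\Theta\le c_m$.

By convexity, $\mathbb E\exp(\frac14\sum_j\kappa_j\xi_j)\le2^{(h+2)/2}$. By (9) and Markov's inequality, $(m-1-h)\rho$ is stochastically dominated by $2(h+2)\log2$ plus four times a standard exponential variable. Hence

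$$(m-1-h)\|\rho\|_{L^\nu}\le2(h+2)\log2+4\nu .$$

For $m\ge8$ take $h=5m/8$. The right side is then at most $1.714\,m$, while $m-1-h$ and $h-1-2\nu$ are both at least $m/4$. So (7) gives $\|\Theta\|_{L^\nu}\le55/m$. $\square$

### A.2 Proof of Theorem 1

Write $H=A^HA$ and $\lambda_j=\sigma_j^2$. Define

$$\bar A_q=A\,\min(1,H/\lambda_k)^q,\qquad M_q=\bar A_q^H\bar A_q,\qquad K=\alpha\sum_{j>k}\lambda_jv_jv_j^H,$$

where the minimum is applied to the eigenvalues. The sequence $M_q$ is nonincreasing, and $\operatorname{tr}K=\alpha T$. Each of $v_1,\dots,v_k$ satisfies the assumptions of Lemma 2.

*The excess is bounded by the distances in Lemma 2.* We have $Y_q=\psi(AA^H)\bar A_qW$, where $\psi(x)=\max(x,\lambda_k)^q$ is positive and nondecreasing. By Chebyshev's sum inequality, applying $\psi(AA^H)$ to a vector does not decrease its Rayleigh quotient for $AA^H$.

Let $\bar P$ project onto the range of $\bar A_qW$. The Courant–Fischer theorem now gives $s_j\ge\sigma_j(\bar PA)$ for all $j$. Therefore $\sum_{j\le k}s_j^2\ge\sum_{i\le k}\|\bar PAv_i\|^2$. Since $Av_i=\bar A_qv_i$ for $i\le k$,

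$$\Delta_q\le\sum_{i\le k}\|(I-\bar P)\bar A_qv_i\|^2=\sum_{i\le k}\min_c\,(v_i-Wc)^HM_q(v_i-Wc). \tag{10}$$

*An index that passes the test is admissible.* Suppose $\tilde\tau_q^{\,4q}\le\alpha$, and put $\theta=\alpha^{1/(2q)}\lambda_k$. Since $s_k\le\sigma_k$, we have $s_{r+1}^2\le\theta$. The last $m$ computed left singular vectors therefore give an $m$-dimensional space of vectors $c$ with

$$\|A^HY_qc\|^2\le\theta\|Y_qc\|^2 .$$

For such a $c$, put $w_j=\lambda_j|v_j^HWc|^2$ and $y_j=\lambda_j/\theta$. The last inequality says that $\sum_jw_jy_j^{2q}(1-y_j)\ge0$. Adding $2q$ times this sum, we obtain

$$\sum_jw_jy_j^{2q}\le\sum_jw_jf(y_j),\qquad f(y)=y^{2q}\big(1+2q(1-y)\big).$$

On $[0,\infty)$ we have $f\le f(1)=1$, and $f(y)\le0$ for $y\ge1+1/(2q)$. For $j\le k$, the assumption $\alpha\le1/e$ gives $y_j\ge e^{1/(2q)}\ge1+1/(2q)$. Hence the right side is at most $\sum_{j>k}w_j$. Since $\alpha y_j^{2q}=(\lambda_j/\lambda_k)^{2q}$, it follows that

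$$c^HW^TM_qWc\le\alpha\sum_jw_jy_j^{2q}\le\alpha\sum_{j>k}w_j=c^HW^TKWc .$$

Thus $q$ is admissible. By (10), $\Delta^{\rm gap}\le\sum_{i\le k}\Theta_i$, where $\Theta_i$ is the variable of Lemma 2 for $v=v_i$. Both claims follow from that lemma. $\square$

### A.3 Proof of Theorem 2

*The inequalities.* The matrix $V_r^HW$ has full row rank almost surely, since a nonzero complex polynomial vanishes only on a null set of real matrices. So (3) is feasible.

Write $P=P_q$, $U=[u_1,\dots,u_k]$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. If $C$ attains the minimum in (3), then

$$Y_qC\,\Sigma^{-2q-1}=U+F_0,\qquad U^HF_0=0,\qquad\|F_0\Sigma\|_F^2\le\tau^{4q}X .$$

In particular, $U^HPU$ is invertible. Consider all matrices $Z$ with columns in the range of $P$ and $U^HZ=I$. The choice $Z=PU(U^HPU)^{-1}$ minimizes the norm of every column. Write it as $Z=U+F$, so that $U^HF=0$, and put $\Phi=F^HF$. Then

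$$\operatorname{tr}(\Sigma^2\Phi)\le\|F_0\Sigma\|_F^2\le\tau^{4q}X. \tag{11}$$

Since $I+\Phi=Z^HZ=(U^HPU)^{-1}$, the matrix $J=U^H(I-P)U$ equals $\Phi(I+\Phi)^{-1}$. As in (10),

$$\Delta_q\le\|(I-P)U\Sigma\|_F^2=\operatorname{tr}(\Sigma^2J).$$

Because $J\preceq\Phi$, (11) gives the first inequality.

For the second, note that $ZU^HP$ is the orthogonal projector onto a $k$-dimensional subspace of the range of $P$. Ky Fan's maximum principle gives $\sum_{j\le k}s_j^2\ge\operatorname{tr}(U^HPAA^HZ)$. Also $\operatorname{tr}(U^HAA^HZ)=\operatorname{tr}\Sigma^2$, and $A^HZ=\tilde P_qA^HZ$. Hence

$$\Delta_q\le\operatorname{tr}\big(U^H(I-P)AA^HZ\big)=\operatorname{tr}\Big(\big[(I-P)A\tilde P_q\big]\big[A^HZU^H(I-P)\big]\Big).$$

The first bracket has squared Frobenius norm $d_q$. Since $Z^HAA^HZ\preceq\Sigma^2+\sigma_k^2\Phi$ and $J\Phi\succeq0$, the second has squared Frobenius norm

$$\operatorname{tr}(JZ^HAA^HZ)\le\operatorname{tr}(\Sigma^2J)+\sigma_k^2\operatorname{tr}(J\Phi)\le\operatorname{tr}\big(\Sigma^2J(I+\Phi)\big)=\operatorname{tr}(\Sigma^2\Phi).$$

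The Cauchy–Schwarz inequality and (11) give $\Delta_q^2\le d_q\tau^{4q}X$.

For later use, the Rayleigh quotients of $AA^H$ on the range of $Z$ show that

$$s_k^2\ge\frac{\sigma_k^2}{1+\|\Phi\|_2}\ge\frac{\sigma_k^2}{1+\tau^{4q}X/\sigma_k^2}. \tag{12}$$

*The moments of $X$.* Apply Lemma 2 with $K=(A-A_r)^H(A-A_r)$, the constant sequence $M_q=K+LV_rV_r^H$ with $L>0$, and $v=v_i$ for $i\le k$. Every index is admissible, because the kernel of $V_r^HW$ has dimension $m$. Thus

$$\Theta_i=\min_c\Big(\|(A-A_r)Wc\|^2+L\|e_i-V_r^HWc\|^2\Big).$$

As $L\to\infty$, the sum of these penalized minima increases to the constrained minimum $X$. Since $\operatorname{tr}K\le T$, monotone convergence gives both moment bounds. $\square$

## Appendix B. Proofs of Section 3

A slice of rank at most $\ell$ has $d_0=\Delta_0=0$ and stops at once, so we consider only the other slices. We begin with Theorem 5, which includes termination.

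*Proof of Theorem 5.* The range of $A\tilde P_q$ is the range of $P_{q+1}$. Hence $\|P_{q+1}A\|_F\ge\|A\tilde P_q\|_F$, and

$$\sum_{q\ge0}d_q\le\|A\|_F^2-\|P_0A\|_F^2\le E_0\le T+X .$$

Each $q<q_i$ has $d_q>\beta E_q\ge\beta T$. Therefore $q_i\le(T+X)/(\beta T)$, and the first claim follows from Theorem 2.

Now let $\tau^{4q}\le\alpha/e$, and suppose $q_i>q$, so that both tests fail at $q$. By (12) and $s_{r+1}\le\sigma_{r+1}$,

$$\alpha<\tilde\tau_q^{\,4q}\le\tau^{4q}\exp\big(2q\tau^{4q}X/\sigma_k^2\big).$$

This forces $\sigma_k^2<2q\tau^{4q}X$. Next, $\|A\tilde P_q\|_F^2\le\sum_{j\le\ell}\sigma_j^2$ gives $d_q\le\Delta_q+p\sigma_k^2$. Failure of the second test therefore implies

$$\beta T<d_q\le(1+2pq)\,\tau^{4q}X\le4pq\,\tau^{4q}X .$$

Thus $2q\tau^{4q}X>\max\{\sigma_k^2,\ \beta T/(2p)\}$. Markov's inequality and $\mathbb EX\le bT$ complete the proof. $\square$

*Proof of Theorem 3.* Consider one slice, and let $\Delta$ be its excess when it stops. If the gap test stopped it, then $\Delta\le\Delta^{\rm gap}$. Otherwise Theorem 2 gives $\Delta^2\le\beta(T+\Delta)X$, and so $\Delta\le\beta X+\sqrt{\beta XT}$. In both cases

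$$\Delta\le\Delta^{\rm gap}+\beta X+\sqrt{\beta XT}. \tag{13}$$

Theorems 1 and 2 and Jensen's inequality give $\mathbb E\Delta\le(b\alpha+b\beta+\sqrt{b\beta})\,T$. By (4),

$$\|\mathcal A-\mathcal A_{\rm out}\|_F^2=\frac1{n_3}\sum_i\big(T^{(i)}+\Delta^{(i)}\big),\qquad\|\mathcal A-\mathcal A_k\|_F^2=\frac1{n_3}\sum_iT^{(i)}.$$

Summing over the slices proves the bound. With the thresholds (5), the three extra terms total at most $\epsilon/2+\epsilon^2/9+\epsilon/3\le\epsilon$. $\square$

*Proof of Theorem 4.* By (13) and the moment bounds in Theorems 1 and 2,

$$\|\Delta^{(i)}\|_{L^\nu}\le\big(b'\alpha+b'\beta+\sqrt{b'\beta}\big)T^{(i)} .$$

Minkowski's inequality gives the same bound for $\sum_i\Delta^{(i)}$ in terms of $\sum_iT^{(i)}$, whatever the dependence between slices. Markov's inequality for the $\nu$th power gives the claim. $\square$
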